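# The Efficiency Limit of Reweighted and Circularized Anderson–Darling Tests against Local Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2023) tests a simple goodness-of-fit hypothesis by reweighting the Anderson–Darling statistic and pooling it, by average or by maximum, over the cyclic shifts of the uniform spacings. This paper determines how much the construction can achieve against the local perturbations of Liu's simulation study. Their location is unknown, and their width is of unknown order between $n^{-b}$ and $n^{-a}$, where $0<a<b<1$. Efficiency is measured by the asymptotic detection threshold, relative to the best of all tests. There are three results. First, for any deterministic nonnegative weights, max pooling has efficiency at most $1/2$ on each such range of widths, and at most $\sqrt2-1$ over all ranges together. Second, Liu's minimum-variance weights attain $\sqrt2-1$ once slightly more than $\ln n$ terms are deleted at each end. Third, average pooling has efficiency zero for all such weights, as does max pooling with the Anderson–Darling weights or the untrimmed minimum-variance weights.

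## 1 Introduction

The test of Anderson and Darling (1952) measures cumulative deviations from a fixed origin, so its sensitivity to a narrow deviation depends on where that deviation lies. Tests without a preferred origin go back to Kuiper (1960) and Watson (1961). Liu (2023) gave a general way to produce them: recompute a statistic with each observation as the origin, and take the average or the maximum. Liu also derived large-sample minimum-variance weights, which lead to a statistic close to that of Zhang (2002). In simulations against local perturbations of the uniform density, circularization raised the power substantially. The large-sample theory of max pooling was left open.

The construction has $n$ free weights and two pooling rules, and it is natural to ask how good its best member is. The benchmark comes from multiscale testing. Penalized scans attain the sharp detection threshold at all scales in Gaussian models (Dümbgen and Spokoiny, 2001) and for a bump in a density (Rivera and Walther, 2013). The work closest in aim to ours is Chan and Walther (2013), who determined the losses of two particular procedures, the unpenalized scan and the average likelihood ratio. These analyses do not cover a statistic that sums over scales before maximizing over locations. We know of no earlier detection threshold for Liu's max-pooled tests.

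The first aim of this paper is a lower bound valid for all deterministic nonnegative weights. We measure the strength of a perturbation in units proportional to the sample size, scaled so that the best test has threshold $1$. When the width ranges between two negative powers of $n$, a max-pooled test has threshold at least $2$. Over all such ranges, it has threshold at least $1+\sqrt2$. No regularity of the weights is assumed.

The second aim is to show that $1+\sqrt2$ is exact. It is attained by the minimum-variance weights with a few extreme terms removed. This gives those weights an optimality property in terms of power. The resulting test has the optimal detection rate on every such range, although it has no scale-dependent penalty.

The third aim is to place the original proposals. Average pooling loses a power of $n$, whatever the weights. All four circularized statistics that Liu constructs explicitly have an infinite threshold.

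Section 2 gives the setting, Section 3 treats max pooling, and Section 4 treats average pooling and the untrimmed statistics. Section 5 contains closing remarks. All proofs are in Appendix A.

## 2 Circularized Tests and Local Perturbations

### 2.1 The test statistics

The null hypothesis is that $n$ independent observations have a specified continuous distribution, which we may take to be uniform on $(0,1)$. Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics. Put
$$N=n+1,\qquad \ell=\ln N,\qquad \mu_i=i/N,\qquad U_{(0)}=0,\qquad U_{(j+N)}=U_{(j)}+1.$$
Let $K(p,u)=p\ln\frac pu+(1-p)\ln\frac{1-p}{1-u}$. Liu's reweighted statistic with origin $U_{(c)}$ is
$$T_c=2\sum_{i=1}^n w_i\,\mu_i(1-\mu_i)\,K\big(\mu_i,\,U_{(c+i)}-U_{(c)}\big),\qquad c=0,\dots,n.$$
Throughout, *weights* are deterministic numbers $w_i\ge0$, which may depend on $n$ in any way. The max-pooled and average-pooled statistics are
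$$M=\max_c T_c,\qquad \bar T=\frac1N\sum_c T_c .$$
Each test rejects when its statistic exceeds its $(1-\alpha)$ null quantile, with $\alpha\in(0,1)$ fixed.

The Anderson–Darling weights are $w_i=[\mu_i(1-\mu_i)]^{-1}$, and the minimum-variance weights are $w_i=[\mu_i(1-\mu_i)]^{-2}$. Up to scaling, they give Liu's statistics $\tilde W_n^2,\tilde R_n^2$ under average pooling and $\check W_n^2,\check R_n^2$ under max pooling.

### 2.2 Detection and efficiency

The alternatives are Liu's densities
$$f_{\eta,\sigma,\tau}=1+\tau\mathbf 1_{(\eta-\sigma,\eta]}-\tau\mathbf 1_{(\eta,\eta+\sigma)},\qquad \sigma\le\eta\le1-\sigma,\quad 0\le\tau\le1 .$$
We call $\sigma$ the *width* and $n\sigma\tau^2/\ln(1/\sigma)$ the *strength*.

**Definition 2.1.** Consider a sequence of level-$\alpha$ tests, and let $0<a<b<1$. Its *threshold* is the infimum of those $r$ for which the power tends to one uniformly over all alternatives with $N^{-b}\le\sigma\le N^{-a}$ and strength at least $r$. Its *efficiency* $e(a,b)$ is the reciprocal of the threshold. Its *overall efficiency* is $\inf_{a<b}e(a,b)$.

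The tests are *blind* to $(\sigma_n,\tau_n)$ if their power, averaged over $\eta\in[\sigma_n,1-\sigma_n]$, is at most $\alpha+o(1)$.

The next proposition justifies the normalization. It is a routine variant of the multiscale results cited above.

**Proposition 1.** *Every sequence of level-$\alpha$ tests has $e(a,b)\le1$, and some sequence has $e(a,b)=1$ for all $0<a<b<1$.*

## 3 Optimal Weights for Max Pooling

### 3.1 Notation and intuitions

Index the terms of $T_c$ by $-N/2<i\le N/2$, $i\ne0$, where a negative $i$ stands for $N+i$. Let $d_{c,i}$ be the length of the arc from $U_{(c)}$ to $U_{(c+i)}$, and put
$$t_i=\frac{|i|}N,\qquad u_i=\ln\frac1{t_i},\qquad v_i=\frac{w_it_i(1-t_i)}N,$$
$$z_{c,i}=\sqrt{N/t_i}\,(d_{c,i}-t_i),\qquad \xi_{c,i}=2NK(t_i,d_{c,i}).$$
Since $K(p,u)=K(1-p,1-u)$, we have $T_c=\sum_iv_i\xi_{c,i}$. We call $u_i$ the *level* of term $i$. Let $\nu$ be the measure that puts mass $v_i$ at $u_i$, and let $\beta_k=\nu[k,k+1)$ for integers $k\ge0$. Finally, write
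$$L=\ln(1/\sigma),\qquad \mathcal E=N\sigma\tau^2,\qquad A=3+2\sqrt2 .$$

The following heuristic explains the constant. On short arcs containing many points, $\xi_{c,i}\approx z_{c,i}^2$. As functions of the level, the $z_{c,i}$ on the two sides of the origin resemble independent Ornstein–Uhlenbeck processes of unit variance. The minimum-variance weights give $\nu(du)\approx2\,du$. A perturbation centered at the origin shifts both processes by $\sqrt{\mathcal E}e^{-|u-L|/2}$ in absolute value, and so adds $4\mathcal E$ to the statistic.

This origin competes with about $e^L$ other locations. The chance that both processes have mean square $x>1$ over $L$ levels is about $\exp\{-L(x-1)^2/(4x)\}$; see Bryc and Dembo (1997). The best competitor therefore has $x=A$, and gains $2(A-1)L=4(1+\sqrt2)L$. Levels beyond $L$ help both locations equally. The perturbation thus wins when its strength exceeds $1+\sqrt2$.

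### 3.2 A lower bound for all weights

**Theorem 1.** *Let $0<a<b<1$ and $r>0$. Suppose that*
$$r<2\qquad\text{or}\qquad r\le\frac{1+\sqrt2}{1+8/\ln(b/a)} .$$
*For any weights, there are widths $\sigma_n\in[N^{-b},N^{-a}]$ at which the max-pooled test is blind to strength $r$. Hence $e(a,b)\le1/2$, and the overall efficiency is at most $\sqrt2-1$.*

The proof is in Appendices A.2–A.5. Arbitrary weights raise two difficulties. They may be concentrated on very short arcs, where no Gaussian approximation holds. They may also grow with the level, which favors a perturbation over the coarser noise. We handle the first by a likelihood-ratio comparison. For the second, a convexity argument shows that heavy weights at fine levels widen the gap between the global maximum and the maximum near a typical location.

### 3.3 Weights that attain the bound

**Theorem 2.** *Let $m=m_n$ be integers with $m/\ln n\to\infty$ and $\ln m/\ln n\to0$, and take*
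$$w_i=[\mu_i(1-\mu_i)]^{-2}\,\mathbf 1\{m\le i\le N-m\}.$$

*(a) Under the null hypothesis, $M/(2\ln n)\to3+2\sqrt2$ in probability.*

*(b) For all $0<a<b<1$, the max-pooled test has $e(a,b)=\sqrt2-1$.*

The proof is in Appendix A.6. By Theorems 1 and 2, the largest overall efficiency of a max-pooled test is exactly $\sqrt2-1$.

**Remark 3.1.** Scans for densities also discard intervals with fewer than about $\ln n$ observations (Rivera and Walther, 2013). The next section shows that some trimming is necessary here.

## 4 Average Pooling and the Untrimmed Statistics

**Theorem 3.** *Let $0<a<b<1$, and let $\sigma_n\in[N^{-b},N^{-a}]$ be arbitrary.*

*(a) Suppose that $\tau_n\le1/2$ and $n\sigma_n\tau_n^2\le\sigma_n^{-\omega}$ for a fixed $\omega<1/2$. For any weights, the average-pooled test is blind to $(\sigma_n,\tau_n)$.*

*(b) The tests based on $\check W_n^2$ and $\check R_n^2$ are blind to every fixed strength at these widths.*

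*In particular, all of these tests have $e(a,b)=0$.*

The proof is in Appendix A.7. The three failures have different causes. Averaging dilutes the few terms that see the perturbation. The statistic $\check W_n^2$ is governed by the longest arcs, and $\check R_n^2$ by unusually large single spacings.

## 5 Concluding Remarks

Against local perturbations of polynomially small width, the choice of weights can raise the overall efficiency of Liu's tests from zero to $\sqrt2-1$, and no further. On a single range of widths, the best efficiency lies in $[\sqrt2-1,\,1/2]$ and tends to $\sqrt2-1$ as $b/a\to\infty$. We have not determined it for fixed $b/a$.

The results are first-order asymptotics. In particular, the failure of $\check R_n^2$ comes from a factor $\ln\ln n$, so it does not conflict with that test's good performance at the sample sizes Liu simulated. Data-dependent weights, other pooling rules and composite hypotheses are not covered.

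## Appendix A. Proofs of Theorems

### A.1 Preliminaries

Unstarred quantities refer to a uniform sample, viewed on the circle of length one. Distances between points are circular. Constants $C,c_1>0$ may change from line to line and depend on fixed parameters, but never on $n$ or the weights. "With high probability" (whp) means with probability tending to one, uniformly in the weights and the alternatives under consideration. We take $n$ large and put $h=\ell^{1/4}$.

**Uniform bounds.** Let $\Pi(I)$ count the observations in an arc $I$. Apply Bernstein's inequality to the arcs with endpoints in $N^{-1}\mathbb Z$. It follows that, for large $C_0$, the event
$$\mathcal G=\Big\{\big|\Pi(I)-N|I|\big|\le C_0\big(\sqrt{\ell N|I|}+\ell\big)\text{ for all arcs }I\Big\}$$
holds whp. On $\mathcal G$,
$$N|d_{c,i}-t_i|\le C\big(\sqrt{\ell|i|}+\ell\big),\qquad\text{so }|z_{c,i}|\le C\sqrt\ell\ \text{ if }|i|\ge\ell. \tag{A.1}$$
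Regard $\xi=\xi_{c,i}$ as a function of $z=z_{c,i}$. Since $\partial_dK(t,d)=(d-t)/[d(1-d)]$,
$$\xi=(1+o(1))\frac{z^2}{1-t_i}\quad\text{and}\quad\Big|\frac{\partial\xi}{\partial z}\Big|\le5|z|\qquad\text{when }z=o\big(\sqrt{|i|}\big). \tag{A.2}$$

Let $Z(x,i)=(|i|-\Pi(I))/\sqrt{|i|}$, where $I$ is the arc from $x$ to $x+i/N$. It differs from the arc between $U_{(c)}$ and $U_{(c+i)}$ by two arcs of length at most $|U_{(c)}-x|+|d_{c,i}-t_i|$. Hence, on $\mathcal G$ and for $|i|\ge\ell$,
$$|z_{c,i}-Z(x,i)|\le C\sqrt{\ell\,|U_{(c)}-x|/t_i}+C\ell^{3/4}|i|^{-1/4}. \tag{A.3}$$

**Poisson and Gaussian approximation.** On a fixed arc of length $o(1)$, the sample is within $o(1)$ in total variation of a Poisson process of intensity $N$. For that process, $EZ(x,i)^2=1$ and $\operatorname{Cov}(Z(x,i)^2,Z(x,j)^2)\le3e^{-|u_i-u_j|}$. So, if $\beta_k\le CB$ throughout an interval of levels $\mathcal L\subset[\sqrt\ell,\ell]$,
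$$\sum_{u_i\in\mathcal L}v_iZ(x,i)^2=\nu(\mathcal L)+O_P(B\sqrt\ell). \tag{A.4}$$

We also use the theorem of Komlós, Major and Tusnády (1976), abbreviated KMT. The first $N$ partial sums of standardized i.i.d. Poisson or exponential variables can be coupled with a standard Gaussian random walk so that all differences are at most $C\ell$, with probability at least $1-N^{-2}$.

**The alternative.** Let $Q$ be the quantile function of $f_{\eta,\sigma,\tau}$. Starred quantities are computed from the sample $Q(U_{(j)})$. The function $Q(p)-p$ vanishes outside $(\eta-\sigma,\eta+\sigma)$ and takes values in $[-\tau\sigma,0]$. For $\tau<1$ it has Lipschitz constant $\tau/(1-\tau)$. Thus
$$|d^*_{c,i}-d_{c,i}|\le\min\{\tau\sigma,\ \tau d_{c,i}/(1-\tau)\}.$$
On $\mathcal G$, if $\tau\to0$ and $|i|/\ell\to\infty$, this gives
$$|z^*_{c,i}-z_{c,i}|\le(1+o(1))\sqrt{\mathcal E}\,e^{-|u_i-L|/2}. \tag{A.5}$$

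### A.2 Origins that nearly attain the maximum

The next argument is in the spirit of Nazarov (2003): it bounds the mass near a boundary by the mass just beyond it.

**Lemma 1.** *Fix $b_0<1$. Suppose that $k\le b_0\ell$, that $\beta:=\beta_k>0$, and that $\beta_{k'}\le\beta e^{(k-k')/4}$ for all $k'\le k$.*

*(a) $\sup_xP(x\le M\le x+\beta\ell^{-10})\to0$.*

*(b) Let $\eta$ be uniform on the circle and independent of the sample. For $0\le g\le\beta\ell/10$ and $\rho\ge e^{-k}$,*
$$P\big(T_c\ge M-g\text{ for some }c\text{ with }|U_{(c)}-\eta|\le\rho\big)\le C\ell^5e^{20g/\beta}\rho+o(1).$$

*Proof.* Let $q=\lfloor Ne^{-k}/6\rfloor$. Let $M_j$ be the maximum of $T_c$ over the cell $j\le c\le j+q$. Let $F_j$ be the maximum over $c$ at cyclic distance more than $\ell^4q$ from $j$, or $-\infty$ if there is no such $c$. If $M_j>F_j$, every global maximizer is within $\ell^4q$ of $j$. Cyclic symmetry therefore gives
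$$P(M_j>F_j)\le C\ell^4q/N. \tag{A.6}$$

Consider the blocks of $q$ spacings on either side of the cell. Their lengths are $G_-=U_{(j)}-U_{(j-q)}$ and $G_+=U_{(j+2q)}-U_{(j+q)}$. Let $\mathcal H$ record $G_++G_-$, the proportions within each block, and all other spacings. The variable
$$y=\sqrt q\,\frac{G_+-G_-}{G_++G_-}$$
is independent of $\mathcal H$ and has density $\varphi(y)\propto(1-y^2/q)^{q-1}$. Given $\mathcal H$, every spacing is affine in $y$, so every $\xi_{c,i}$ is convex in $y$.

On $\mathcal G$ we have $|y|\le R:=C_1\sqrt\ell$, for a constant $C_1\ge1$. Fix a value of $\mathcal H$ for which $\mathcal G$ holds for some $y$. As $y$ ranges over $[-2R,2R]$, only points with indices in $(j-q,j+2q)$ move relative to the rest, and by at most $C\sqrt{\ell q}/N$. So (A.1) persists for $|i|\ge q$. This has two consequences.

First, let $c$ be in the cell and $u_i\in[k,k+1)$. Then $|i|\ge2q$, and $d_{c,i}$ has slope $\pm(G_++G_-)/(2\sqrt q)$. Hence $\partial_y^2\xi_{c,i}\ge(2-o(1))q/|i|\ge1/5$. It follows that
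$$T_c-\beta y^2/10\ \text{ is convex on }[-2R,2R], \tag{A.7}$$
and the same holds for $M_j$.

Second, a term entering $F_j$ depends on $y$ only if $u_i\le k-4\ln\ell+C$. By (A.2), that $\xi_{c,i}$ varies by at most $C\ell e^{-(k-u_i)/2}$. By the assumption on $\beta_{k'}$, the maximum $F_j$ varies by at most $C_2\beta$, for a constant $C_2$.

Now suppose that $|y_0|\le R$ and $M_j(y_0)\ge F_j(y_0)-g$. Put $s_0=10(g/\beta+C_2)$. The positive $y$ with $y_0^2+s_0<y^2\le y_0^2+s_0+1$ form a subinterval of $[0,2R]$ of length at least $1/(4R)$. For each of them, (A.7) gives
$$\max\{M_j(y),M_j(-y)\}\ge M_j(y_0)+\beta(y^2-y_0^2)/10>F_j(y_0)+C_2\beta .$$
So $M_j>F_j$ at $y$ or at $-y$. Also $\varphi(\pm y)\ge e^{-2(s_0+1)}\varphi(y_0)$. Therefore
$$\varphi(y_0)\le C\sqrt\ell\,e^{20g/\beta}\,P(M_j>F_j\mid\mathcal H). \tag{A.8}$$

Cover the indices by $\lceil N/q\rceil$ cells. For (b), integrate (A.8) over $y_0$ and use (A.6). On $\mathcal G$, the number of cells with $M_j\ge M-g$ has expectation at most $C\ell^5e^{20g/\beta}$. Each cell spans an arc of length at most $\rho$, and (b) follows.

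For (a), strong convexity confines the $y_0$ with $x\le M_j(y_0)\le x+\beta\ell^{-10}$ to a set of length $C\ell^{-5}$. Integrate (A.8), with $g=0$, over those for which also $M_j=M$, and sum over the cells. The resulting bound is $C\ell^{-1/2}+P(\mathcal G^c)$. ∎

### A.3 Origins with large values

Define
$$\Delta(L_1,L_2)=\max\Big\{(A-1)\,\nu[L_1,L_2],\ \ \frac{4(L_2-L_1)}h\,\nu[L_2-h,L_2]\Big\}.$$

**Lemma 2.** *Fix $a_0,\varepsilon>0$ and $b_0<1$. Let $L_1\ge a_0\ell$ and $L_1+a_0\ell\le L_2\le b_0\ell$, and suppose that $\beta_k\le B$ for $L_1-1\le k\le L_2$. Let $H_x$ be the translates of an event determined by the points within $e^{-L_2}$ of $x$, with Poisson probability at least $e^{-\sqrt\ell}$.*

*For any $\eta$, whp there is an $x$ with $|x-\eta|\le e^{-L_1}$ such that $H_x$ occurs and*
$$\sum_{L_1\le u_i\le L_2}v_iz_{c,i}^2\ge\nu[L_1,L_2]+\Delta(L_1,L_2)-\varepsilon B\ell\qquad\text{whenever }|U_{(c)}-x|\le e^{-L_2}.$$

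*Proof.* We use the multiscale second moment method of Kistler (2015), working first with the Poisson process. Put
$$J=\lceil\ell^{1/4}\rceil,\qquad \Lambda=\frac{L_2-L_1}{J+5}\asymp\ell^{3/4},\qquad \rho_j=e^{-L_1-(j+4)\Lambda},$$
so that $\rho_{J+1}=e^{-L_2}$. Let $I_j=\{i:\ell^4\rho_j\le t_i\le\rho_{j-1}/2\}$ for $1\le j\le J$, and let $I_{J+1}=\{i:\ell^4\rho_{J+1}\le t_i\le e^h\rho_{J+1}\}$. Set
$$\nu_j=\sum_{i\in I_j}v_i,\qquad V_{x,j}=\sum_{i\in I_j}v_i\,Z\big(x+\operatorname{sgn}(i)\rho_j,\ i\big)^2 .$$
Then $V_{x,j}$ depends only on the $j$th annulus, that is, on the points at distance between $\rho_j$ and $\rho_{j-1}$ from $x$.

*Step 1: one annulus.* For $j\le J$ and fixed small $\epsilon>0$, we claim that
$$P\big(V_{x,j}\ge\nu_j-B\Lambda^{3/4}\big)\ge\tfrac12, \tag{A.9}$$
$$P\big(V_{x,j}\ge A\nu_j-B\Lambda^{3/4}\big)\ge e^{-\Lambda-C\sqrt\Lambda}, \tag{A.10}$$
$$P\big(V_{x,J+1}\ge4(1-2\epsilon)(L_2-L_1)\nu_{J+1}/h\big)\ge e^{-J\Lambda}. \tag{A.11}$$
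The first is Chebyshev's inequality, as the variance is $O(B^2\Lambda)$.

For the other two, KMT replaces the variables on the two sides of $x$ by independent stationary solutions of $dZ=-\frac12Z\,du+dW$, evaluated at the $u_i$. This changes $\sqrt{V_{x,j}}$ by at most $N^{-c_1}\sqrt{\nu_j}$, outside an event of probability $2N^{-2}$. Both errors are absorbed by the slack below. We use the entropy inequality
$$\ln\frac1{P(\Omega)}\le\frac{\mathrm{KL}(P'\|P)+\ln2}{P'(\Omega)},$$
valid for any event $\Omega$ and any law $P'$.

For (A.10), let $P'$ make both processes stationary with drift $-Z/(2A)$, so that their variance is $A$. By Girsanov's formula, the relative entropy over $\Lambda$ levels is $\Lambda(A-1)^2/(4A)+O(1)=\Lambda+O(1)$. By Chebyshev's inequality, $V_{x,j}\ge A\nu_j-B\Lambda^{3/4}/2$ with $P'$-probability $1-O(\Lambda^{-1/2})$.

For (A.11), let $P'$ shift both processes on $[L_2-h,L_2]$ by the constant $\zeta$, where $\zeta^2=4(1-\epsilon)(L_2-L_1)/h$. The relative entropy is $\zeta^2(1+h/4)=(1-\epsilon+o(1))J\Lambda$. Since $\zeta\to\infty$, we have $V_{x,J+1}\ge(1-\epsilon/2)\zeta^2\nu_{J+1}$ whp under $P'$.

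*Step 2: second moment.* If the first entry attains the maximum in $\Delta$, let $\Omega_x$ be the intersection of $H_x$ with the $J$ events in (A.10). Otherwise intersect $H_x$ with the events in (A.9) and (A.11). Since $J\sqrt\Lambda+\sqrt\ell=o(\Lambda)$, in both cases
$$\pi:=P(\Omega_x)\ge e^{-(J+1)\Lambda}.$$

Let $x$ run over a grid of mesh $3\rho_J$ within $e^{-L_1}$ of $\eta$. The grid has of order $e^{(J+4)\Lambda}$ points. Events at distance more than $2\rho_0$ are independent.

Suppose that $2\rho_j<|x-x'|\le2\rho_{j-1}$, where $1\le j\le J$. The $\rho_j$-neighborhood of $x'$ misses that of $x$, and meets at most annuli $j-1$ and $j$ of $x$. Drop the conditions on those annuli of $x$ and on the first $j$ annuli of $x'$. The remaining conditions are independent, so
$$P(\Omega_x\cap\Omega_{x'})\le\pi^2e^{(j+2)(\Lambda+C\sqrt\Lambda)}.$$
Such pairs form a fraction at most $Ce^{-(j+3)\Lambda}$ of all pairs. For the number of events $\Omega_x$ that occur, the variance divided by the squared mean is thus at most $Ce^{-3\Lambda}+CJe^{-\Lambda+o(\Lambda)}\to0$. So whp some $\Omega_x$ occurs. The same is then true of the uniform sample.

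*Step 3: summation.* On $\mathcal G$, (A.3) allows each $Z$ in $V_{x,j}$ to be replaced by $z_{c,i}$, with error $O(\ell^{-3/2})$. The levels in $[L_1,L_2]$ not covered by $I_1,\dots,I_J$ have mass $O(B\Lambda+BJ\ln\ell)=o(B\ell)$. Also $J\Lambda^{3/4}=o(\ell)$ and $\nu_{J+1}\ge\nu[L_2-h,L_2]-CB\ln\ell$. Sum over the annuli and take $\epsilon$ small. ∎

### A.4 Comparison of the two samples

Fix $0<a_0<a<b<b_0<1$ and $r>0$. Consider an alternative of strength $r$ with $L\in[a\ell,b\ell]$. Put
$$L_0=a_0\ell,\qquad B=\max_{k\le b_0\ell}\beta_ke^{-(L_0-k)_+/4},\qquad M_\eta=\max\{T_c:|U_{(c)}-\eta|\le e^{-L_0}\},$$
$$s(L)=\int_{[L_0,\,b_0\ell]}e^{-|u-L|}\,\nu(du),\qquad D(L)=rLs(L)-\Delta(L_0,L).$$
Note that $s(L)\le CB$, and so $D(L)\le CB\ell$.

**Lemma 3.** *For fixed $\varepsilon>0$ and any $\eta\in[1/\ell,\,1-1/\ell]$, whp*
$$M^*\le\max\big\{M+B\ell^{-10},\ \ M_\eta+D(L)+\varepsilon B\ell\big\}.$$

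*Proof.* Call $c$ *near* if $|U_{(c)}-\eta|\le\sigma\ell^{50}$. If $c$ is not near, then on $\mathcal G$ only terms with $u_i\le L-50\ln\ell+1$ change. By (A.2) and (A.5), each such $\xi_{c,i}$ changes by at most $C\ell e^{-(L-u_i)/2}$. Since $\beta_k\le Be^{(L-k)/4}$ for $k\le L$, we get $T_c^*\le T_c+B\ell^{-10}$.

For near $c$, we split the levels into three groups.

*Fine levels, $u_i>L+\ln\ell$.* Put $\delta=\sigma/\ell$. Let $\Phi_x$ be the largest fine part of $T_c$ over origins within $\delta$ of $x$, or zero if there are none. Compute it from the points within $3\delta$ of $x$, omitting any term that needs other points. On $\mathcal G$ no term is omitted, in either sample. Choose $\theta$ so that, for the Poisson process,
$$P(\Phi_x>\theta)\le e^{-\sqrt\ell}\le P(\Phi_x\ge\theta).$$

The map $Q$ turns this process into a Poisson process of intensity $Nf_{\eta,\sigma,\tau}$. On a window of length $6\delta$, the likelihood ratio has second moment at most $\exp(6N\delta\tau^2)\le C$. By Cauchy–Schwarz, $P(\Phi_x^*>\theta)\le Ce^{-\sqrt\ell/2}$. A union bound over $O(\ell^{51})$ windows shows that whp the fine part of $T_c^*$ is at most $\theta$ for every near $c$.

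*Middle levels, $L_0\le u_i\le L+\ln\ell$.* For $u_i\le L-h$, (A.3) and (A.5) give $z^*_{c,i}=Z(\eta,i)+o(1)$, uniformly over near $c$. By (A.2) and (A.4), these terms contribute at most $\nu[L_0,L]+o_P(B\ell)$.

The remaining middle arcs lie within $2\sigma e^h$ of $\eta$. Round their endpoints to a grid of mesh $\sigma\ell^{-2}$. On $\mathcal G$ this changes the standardized counts by $O(1)$. There are $e^{O(h)}$ rounded arcs, so Bernstein's inequality gives $|z_{c,i}|\le C\sqrt h$ for all these terms whp. Their total weight is $O(Bh)$. By (A.5) and Minkowski's inequality, they contribute at most
$$(1+o(1))\big(\sqrt{rLs(L)}+Ch\sqrt B\big)^2=rLs(L)+o(B\ell).$$

*A competing origin.* Apply Lemma 2 with $L_1=L_0+\sqrt\ell$, $L_2=L$ and $H_x=\{\Phi_x\ge\theta\}$, and let $c'$ attain $\Phi_x$. Then $|U_{(c')}-\eta|\le2e^{-L_1}$, and the fine part of $T_{c'}$ is at least $\theta$. Its middle part is at least $\nu[L_0,L]+\Delta(L_0,L)-\varepsilon B\ell/2$, because replacing $L_1$ by $L_0$ costs only $O(B\sqrt\ell)$.

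*Coarse levels, $u_i<L_0$.* Up to sign, $d_{c,i}-d_{c',i}$ is the difference of two arcs spanning the same number, $O(Ne^{-L_1})$, of spacings. By (A.1) and (A.5),
$$|z^*_{c,i}-z_{c',i}|\le C\sqrt\ell\,e^{-(L_1-u_i)/2}.$$
By (A.2) and the definition of $B$, the coarse parts of $T_c^*$ and $T_{c'}$ differ by at most $CB\ell e^{-\sqrt\ell/2}$.

Adding the three groups gives $T_c^*\le T_{c'}+D(L)+\varepsilon B\ell$ for every near $c$. Finally, $T_{c'}\le M_\eta$. ∎

**Lemma 4.** *Let $k$ attain the maximum defining $B$. The max-pooled test is blind to strength $r$ if, for each large $n$, either $k\le L_0/2$ or $D(L)\le BL_0/100$.*

*Proof.* Take $\eta$ uniformly distributed, so that whp Lemma 3 applies. If $B=0$, it gives $M^*\le M$ whp.

Otherwise $k$ satisfies the assumptions of Lemma 1, and $\beta_k\ge B$. By Lemma 1(a), it suffices to show that $M^*\le M+\beta_k\ell^{-10}$ whp.

If $k\le L_0/2$, then $B\le\beta_ke^{-L_0/8}$, and this follows from Lemma 3. If $k>L_0/2$, apply Lemma 1(b) with $g=BL_0/50$ and $\rho=e^{-L_0/2}$. It gives $M_\eta\le M-BL_0/50$ whp. Now use Lemma 3 with $\varepsilon=a_0/100$. ∎

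### A.5 Proof of Theorem 1

By Lemma 4, it suffices to find $L\in[a\ell,b\ell]$ with $D(L)\le BL_0/100$. We may assume $B>0$.

Suppose first that $r<2$. Choose $a_0$ with $r\le2(1-a_0/a)$, so that $rL\le2(L-L_0)$. For $\mathcal L=[a\ell,\,a\ell+\sqrt\ell]$, Fubini's theorem gives
$$\int_{\mathcal L}s(L)\,dL=2\nu(\mathcal L)+O(B),\qquad \int_{\mathcal L}\frac{\nu[L-h,L]}h\,dL=\nu(\mathcal L)+O(Bh).$$
Hence some $L\in\mathcal L$ has $s(L)\le2\nu[L-h,L]/h+o(B)$. For this $L$, the second entry of $\Delta$ gives $D(L)\le o(B\ell)$.

In the second case, $p=(1+\sqrt2)/r$ satisfies $(b/a)^{p-1}\ge e^8$. Take $a_0=a/2$, and suppose that no $L$ works. Then
$$rLs(L)>2(1+\sqrt2)\,\nu[L_0,L]+aB\ell/200\qquad\text{on }[a\ell,b\ell].$$
Define
$$\Psi(L)=\frac{aB\ell}{500}+\int_{a\ell}^Ls(u)\,du.$$
The integral is at most $2\nu[L_0,L]+CB$, and $(1+\sqrt2)/500<1/200$. Therefore $L\Psi'(L)\ge p\Psi(L)$ for large $n$, and
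$$(b/a)^p\,\frac{aB\ell}{500}\le\Psi(b\ell)\le3bB\ell .$$
This gives $(b/a)^{p-1}\le1500<e^8$, a contradiction.

Letting $b/a\to\infty$ gives the bound on the overall efficiency. ∎

### A.6 Proof of Theorem 2

Here $v_i=1/[|i|(1-t_i)]$ for $|i|\ge m$. So $\nu[x,y]=2(y-x)+O(1)$ for $0\le x\le y\le b_0\ell$ and any fixed $b_0<1$.

**(a)** Lemma 2 with trivial $H_x$, $L_1=a_0\ell$ and $L_2=(1-a_0)\ell$ gives $M\ge(2A-o_P(1))\ell$, since $a_0$ can be arbitrarily small.

For the upper bound, write the spacings as $N$ standard exponentials divided by their sum, and apply KMT. Let $S_{c,i}$ be the sum of the Gaussian increments along the arc from $c$ to $c+i$. The exponentials sum to $N+O_P(\sqrt N)$, and $\max|S_{c,i}|=O_P(\sqrt N)$. So, uniformly in $c$ and $|i|\ge m$,
$$\frac{Nd_{c,i}-|i|}{1-t_i}=S_{c,i}+O_P\big(\ell+|i|/\sqrt N\big).$$
By (A.1), (A.2) and Minkowski's inequality,
$$\sqrt{T_c}\le(1+o_P(1))\Big(\sum_{|i|\ge m}S_{c,i}^2/i^2\Big)^{1/2}+O_P\big(1+\ell/\sqrt m\big).$$
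The last term is $o_P(\sqrt\ell)$.

Let $S_i$ be a standard Gaussian walk. Take $\lambda=(\sqrt2-1)/2$, $0<\theta<\lambda(1-2\lambda)$ and $q_i=\lambda/i+\theta/i^2$. For large $i$ we have $q_i/(1-2q_i)\le\lambda/(i-1)$, and so
$$E\big[e^{q_iS_i^2}\mid S_{i-1}\big]\le(1-2q_i)^{-1/2}\,e^{\lambda S_{i-1}^2/(i-1)}.$$
Iterating downward gives $E\exp\big(\theta\sum_{m\le i\le N/2}S_i^2/i^2\big)\le CN^\lambda$.

The two sides of an origin are independent. Hence the chance that $\sum_{|i|\ge m}S_{c,i}^2/i^2>x\ell$ for some $c$ is at most $CN^{1+2\lambda-\theta x}$. Since $(1+2\lambda)/[\lambda(1-2\lambda)]=2A$, this tends to zero for any $x>2A$ and suitable $\theta$.

**(b)** Let $r<1+\sqrt2$. Since $s(L)\to4$,
$$D(L)\le4rL-4(1+\sqrt2)(L-L_0)+o(\ell)<0$$
when $a_0$ is small. By Lemma 4, the test is blind.

Now let the strength be at least $r>1+\sqrt2$. By (a), the critical value is $(2A+o(1))\ell$.

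Suppose that $\mathcal E>\ell^2$. Take the first origin with $U_{(c)}\ge\eta-\sigma$, and consider $N\sigma/4\le i\le N\sigma/2$. On $\mathcal G$ we have $d_{c,i}=t_i(1+o(\tau))$, and $d^*_{c,i}=d_{c,i}/(1+\tau)\le t_i(1-\tau/3)$. Since $K(t,d)\ge(t-d)^2/(2t)$ for $d\le t$, we get $T_c^*\ge c_1\mathcal E$. The test rejects.

Suppose instead that $\mathcal E\le\ell^2$, so that $\tau\le N^{-c_1}$. Apply Lemma 2 with trivial $H_x$, $L_1=L+\sqrt\ell$ and $L_2=b_0\ell$, where $b_0>b$. It supplies an origin $c$ within $2\sigma e^{-\sqrt\ell}$ of $\eta$. Consider three disjoint groups of terms of $T_c^*$.

- For $L_1\le u_i\le L_2$, (A.5) gives $z^*_{c,i}=z_{c,i}+o(1)$. These terms contribute at least $2A(b_0\ell-L)-\varepsilon\ell$, where $\varepsilon>0$ is arbitrary.
- For $\sqrt\ell\le u_i<L-h$, we have $z^*_{c,i}=Z(\eta,i)+o(1)$. By (A.4), these terms contribute $2L+o_P(\ell)$.
- For $|u_i-L|\le h$, use $Q(p)-p=-\tau(\sigma-|p-\eta|)_++O(\tau^2\sigma)$. It shows that (A.5) holds with equality. By (A.3) and (A.4), $\sum v_iz_{c,i}^2=O_P(\sqrt\ell)$ over this group. By Minkowski's inequality, these terms contribute $(4+o_P(1))\mathcal E$.

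Thus whp
$$M^*\ge2Ab_0\ell+4(r-1-\sqrt2)L-2\varepsilon\ell .$$
As $L\ge a\ell$, this exceeds the critical value when $b_0$ is close to one and $\varepsilon$ is small. ∎

### A.7 Proof of Theorem 3

**(a)** Let $k$ attain $\gamma=\max_k\beta_ke^{-k/2}$, which we may assume is positive. Work on $\mathcal G$ and suppress the subscripts. Since $\tau\le1/2$, we have $d^*\asymp d$ and $|d^*-d|\le2\tau\min(\sigma,d)$. The formula for $\partial_dK$ and (A.1) give, for every $i$,
$$|\xi^*-\xi|\le CN\,\frac{|d^*-d|}d\,\big(|d-t|+|d^*-d|\big)\le C\ell(1+\mathcal E)\,e^{-|u_i-L|/2}.$$
For each $i$, only $O(N\sigma)$ arcs have an endpoint in the perturbed interval. Also $\sqrt\sigma e^{-|u-L|/2}\le e^{-u/2}$. Therefore
$$|\bar T^*-\bar T|\le C\ell^2(1+\mathcal E)\sqrt\sigma\,\gamma\le N^{-c_1}\gamma .$$
It remains to show that, uniformly in $x$,
$$P(\bar T\le x+c_1\gamma\ell^{-2})\le P(\bar T\le x)+o(1). \tag{A.12}$$
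We use a perturbation argument of the kind developed by Chatterjee (2019).

If $k\ge3$, put $q=\lceil4Ne^{-k}\rceil\ge4$ and $J=\lfloor N/(2q)\rfloor\asymp e^k$. Form $J$ disjoint pairs of blocks of $q$ consecutive spacings. Define $y_1,\dots,y_J$ from the pairs as in Lemma 1, and condition on the pair sums, the proportions and the other spacings. The $y_j$ are independent with density $\varphi$.

An arc inside a block of pair $j$ has $d\propto\sqrt q\pm y_j$. Its $\xi$ equals $-2|i|\ln d$ plus a convex function, and so has second derivative at least $|i|/(2q)$ in $y_j$. For each $i$ with $u_i\in[k,k+1)$, each block contains at least $q/2$ such arcs. Hence $\bar T-\lambda|y|^2$ is convex, with $\lambda=c_1\beta_k/J$.

If $k\le2$, take $J=1$ and the variable $y$ of Lemma 1. By (A.7), which does not use the assumption on $\beta_{k'}$, the same convexity holds on $[-2R,2R]$ whp.

In both cases $y\in[-2R,2R]^J$ whp. Let $y^\circ$ minimize $\bar T$ over the part of this box where it is defined. Put
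$$y'=y^\circ+(1-\epsilon)(y-y^\circ),\qquad \epsilon=\frac1{\ell\sqrt J}.$$
The location and scale Fisher informations of $\varphi$ are bounded uniformly in $q\ge4$. So each coordinate moves by $O(\epsilon R)$ in Hellinger distance, and the laws of $y$ and $y'$ differ by $O(\epsilon R\sqrt J)=o(1)$ in total variation.

Since $\varphi$ is bounded, $|y-y^\circ|^2\ge J/\ell$ whp. Strong convexity then gives
$$\bar T(y')\le\bar T(y)-\epsilon\lambda|y-y^\circ|^2\le\bar T(y)-c_1\gamma\ell^{-2}.$$
This proves (A.12).

**(b)** For $\check W_n^2$ we have $v_i=1/N$, so $\beta_k\asymp e^{-k}$ for $k\le b_0\ell$. The maximizer in Lemma 4 is bounded, and the lemma applies for every $r$.

For $\check R_n^2$ we have $v_i=1/[|i|(1-t_i)]$ and $B\asymp1$. By Lemmas 3 and 1(a), it suffices to show that $(M-M_\eta)/\ell\to\infty$ in probability. Put $m_1=\lfloor\ell/\ln\ell\rfloor$ and $m_2=\lceil\ell\ln\ell\rceil$.

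The largest spacing is $(1+o_P(1))\ell/N$. Take its left endpoint as the origin, and use $K(t,d)\ge d-t-t\ln(d/t)$. This gives $v_i\xi_{c,i}\ge(2-o_P(1))\ell/i$ for $1\le i\le m_1$. Hence
$$M\ge(2-o_P(1))\,\ell\ln\ell.$$

We now bound $M_\eta$. Terms with $|i|\ge m_2$ contribute $O_P(\ell)$, by Theorem 2(a). The beta tail bound $P(\xi_{c,i}>x)\le2e^{-x/2}$ (Dümbgen, 1998, Proposition 2.1) shows that terms with $m_1<|i|<m_2$ contribute $O_P(\ell\ln\ln\ell)$, uniformly in $c$.

For $|i|\le m_1$, on $\mathcal G$,
$$v_i\xi_{c,i}\le(2+o(1))\big\{\ln^+(t_i/d_{c,i})+d_{c,i}/t_i\big\}.$$
In the logarithm, bound $d_{c,i}$ below by its last spacing. For a standard exponential $X$, we have $E\exp\{\frac12\ln^+(1/X)\}<\infty$. By Chernoff's bound, the logarithms therefore sum to at most $2m_1\ln m_1+O_P(\ell)=O_P(\ell)$, uniformly in $c$.

The ratios $d_{c,i}/t_i$ sum to at most $(1+\ln m_1)\,N(U_{(c+m_1)}-U_{(c-m_1)})$. An arc of length $x\ell/N$ holds at most $2m_1+1=o(\ell)$ points with probability $N^{-x+o(1)}$. Take a union bound over the $O(N^{1-a_0})$ positions of mesh $1/N$ near $\eta$. It gives, whp,
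$$N(U_{(c+m_1)}-U_{(c-m_1)})\le(1-a_0/2)\ell$$
for every $c$ entering $M_\eta$. Altogether $M_\eta\le(2-a_0+o_P(1))\,\ell\ln\ell$. ∎

### A.8 Proof of Proposition 1

Let $r<1$, and take $\lfloor1/(2\sigma)\rfloor$ disjoint perturbations of strength $r$. The counts in their supports have the same law under the null and under each alternative, and whp they are all $(2+o(1))n\sigma$. Given such counts, the likelihood ratios are independent under the null, with mean one and $(1+\epsilon)$th moment $\sigma^{-\epsilon(1+\epsilon)r+o(1)}$.

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)r<1$. For independent centered variables, $E|\sum X_j|^{1+\epsilon}\le2\sum E|X_j|^{1+\epsilon}$ (von Bahr and Esseen, 1965). So the average likelihood ratio tends to one in probability, and every level-$\alpha$ test has average power at most $\alpha+o(1)$.

Conversely, use the widths $\sigma'=(1+1/\ell)^{-j}\in[\ell^4/n,\,1/2]$ and the centers $\eta'\in(\sigma'/\ell)\mathbb Z\cap[0,1]$. Reject if, for some such pair,
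$$\Pi(\eta'-\sigma',\eta']-\Pi(\eta',\eta'+\sigma')>2\sqrt{n\sigma'\big(\ln(1/\sigma')+\sqrt\ell\big)}.$$
By Bernstein's inequality, each of these events has null probability $O(\sigma'e^{-\sqrt\ell})$. The size is therefore $O(\ell^3e^{-\sqrt\ell})\to0$.

Under an alternative with $N^{-b}\le\sigma\le N^{-a}$, the contrast at the nearest pair has mean $(2-o(1))n\sigma\tau$ and variance $O(n\sigma)$. If the strength is at least a fixed $r>1$, it exceeds its critical value whp. ∎
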